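# A common generalization of the orientation theorems of Nash-Williams and Frank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a theorem that contains both Nash-Williams' strong orientation theorem and Frank's theorem on $k$-edge-connected orientations of mixed graphs. Suppose that the local edge-connectivities of a fractional orientation of a mixed graph become symmetric when truncated at an integer $k$. Then the fractional orientation is a convex combination of orientations that attain all the truncated values, rounded down. The symmetry assumption cannot be omitted.

The proof uses base-polyhedra in place of odd-vertex pairings. As an application, we give a sufficient condition, in terms of tree-compositions, for orienting a mixed graph so as to cover a crossing supermodular function on a set of terminals.

*Keywords:* Base-polyhedron, Mixed graph, Submodular flow, Tree-composition, Well-balanced orientation

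## 1. Introduction

Much of the theory of edge-connectivity orientations rests on two theorems. Let $\lambda(u,v)$ denote the maximum number of edge-disjoint paths from $u$ to $v$. An orientation $D$ of an undirected graph $G$ is *well-balanced* if $\lambda_D(u,v)\ge\lfloor\lambda_G(u,v)/2\rfloor$ for all $u\ne v$.

**Theorem 1.1** (Nash-Williams [23])**.** *Every undirected graph has a well-balanced orientation.*

A *fractional orientation* $x$ of a mixed graph gives capacity 1 to each arc and divides a unit of capacity between the two directions of each undirected edge. Let $\lambda_x(u,v)$ be the value of a maximum flow from $u$ to $v$, and let $\varrho_x(v)$ be the capacity entering $v$.

**Theorem 1.2** (Frank [8,10], based on [6])**.** *Let $k$ be a positive integer. If a mixed graph has a fractional orientation $x$ with $\lambda_x(u,v)\ge k$ for all $u\neq v$, then it has a $k$-edge-connected orientation.*

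In dual form, Theorem 1.2 says that the only obstacles are the tree-compositions studied by Frank [10] and by Frank and Király [12].

Theorem 1.1 handles local requirements in undirected graphs and is proved through odd-vertex pairings [23,22,9]. Theorem 1.2 handles a global requirement and is proved through submodular flows, so it allows arcs, costs and degree bounds. Attempts to carry these features over to well-balanced orientations have led to counterexamples and NP-hardness results [4,5,16]. Theorem 1.1 has recently been extended to infinite graphs [1], but we know of no earlier result that contains both theorems. We prove the following one.

**Theorem 1.3.** *Let $x$ be a fractional orientation of a mixed graph, and let $k$ be a positive integer such that*

$$\min\{k,\lambda_x(u,v)\}=\min\{k,\lambda_x(v,u)\}\quad\text{for all } u\ne v. \tag{1}$$

*Then $x$ is a convex combination of orientations $D$, each of which satisfies*

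$$\lambda_D(u,v)\ge\min\{k,\lfloor\lambda_x(u,v)\rfloor\}\quad\text{for all } u\neq v$$

*and $\lfloor\varrho_x(v)\rfloor\le\varrho_D(v)\le\lceil\varrho_x(v)\rceil$ for all $v$.*

Theorem 1.1 follows by taking an undirected graph, $x\equiv\frac12$ and $k$ large. Theorem 1.2 is the case when both sides of (1) are always $k$.

In Section 3 we prove the structural result that takes the place of the pairing theorem. Its proof uses neither Theorem 1.1 nor splitting off. Section 4 derives a rounding theorem for supermodular requirements and then Theorem 1.3. Section 5 gives a polynomial algorithm. In Section 6 we specialize Theorem 1.3 to a connectivity condition on the mixed graph, and show that (1) cannot be omitted and that pairings do not suffice. Section 7 extends the sufficiency of the tree-composition and partition conditions to requirements on a set of terminals.

## 2. Preliminaries

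Graphs are finite and may have parallel edges. Loops created by contraction are deleted. A mixed graph $M=(V,E\cup F)$ consists of a graph $G=(V,E)$ and a digraph $H=(V,F)$. We write $d_G(X)$ for the number of edges between $X$ and $V-X$, and $d_G(X,Y)$ for the number between $X-Y$ and $Y-X$. The function $d_M$ counts arcs as well as edges. For a vector $z$, put $z(X):=\sum_{v\in X}z(v)$. The characteristic vector of $X$ is $\chi_X$. All congruences are modulo 2.

For a digraph, a function on arcs, or a fractional orientation, $\varrho(X)$ and $\delta(X)$ are the amounts entering and leaving $X$. The function $\Psi:=\varrho-\delta$ is additive, so we also regard it as a vector on $V$. Every fractional orientation $x$ satisfies

$$2\varrho_x(X)=d_M(X)+\Psi_x(X).$$

A set $X$ *splits* $U$ if both $U\cap X$ and $U-X$ are non-empty. Two subsets $A,A'$ of a ground set $U$ *cross* if $A'$ splits both $A$ and $U-A$. A family is *cross-free* if no two members cross. It is *crossing* if it contains the intersection and the union of any two crossing members.

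Let $p$ map the non-empty proper subsets of $U$ to $\mathbb Z\cup\{-\infty\}$. It is *crossing supermodular* if $p(A)+p(A')\le p(A\cap A')+p(A\cup A')$ whenever $A$ and $A'$ cross. It is *crossing $G$-supermodular* if this holds with $d_G(A,A')$ added to the right-hand side. We put

$$\mathbb B(p):=\{m\in\mathbb R^U: m(U)=0,\ m(A)\ge p(A)\text{ for }\emptyset\ne A\subset U\}.$$

An *integer base-polyhedron* is a set $\{y: y(V)=p(V),\ y(X)\ge p(X)\text{ for }X\subseteq V\}$, where $p:2^V\to\mathbb Z\cup\{-\infty\}$ is supermodular on all pairs, $p(\emptyset)=0$ and $p(V)$ is finite. The following facts can be found in [11,14]. The second is due to Tomizawa.

**Lemma 2.1.** (a) *Integer base-polyhedra are closed under integer translation, direct sum, Minkowski sum, replacing two coordinates by their sum, deleting a constant coordinate, and non-empty intersection with an integer box.*

(b) *A non-empty polytope with integer vertices is an integer base-polyhedron if each of its edges is parallel to some $\chi_u-\chi_v$.* □

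We need the integrality and feasibility theorems for submodular flows.

**Theorem 2.2** ([6,8])**.** *Let $(V,E)$ be a digraph and let $a\le b$ be integers. Let $P$ be the integer base-polyhedron of a supermodular function $p$ with $p(V)=0$. Then $\{\xi\in[a,b]^E:\Psi_\xi\in P\}$ is an integer polytope. For $[a,b]=[-1,1]$, it is non-empty if and only if $p(Z)\le\varrho(Z)+\delta(Z)$ for all $Z\subseteq V$.* □

Let $\emptyset\neq Z\subset U$. Take a partition of $Z$, a partition of $U-Z$, and a directed tree on the parts in which every arc leads from a part of $U-Z$ to a part of $Z$. To each arc assign the union of the parts on the side of its head. The resulting family is a *tree-composition of $Z$*.

The tree-compositions of $U$ are the partitions of $U$ into at least two parts and the families obtained from them by complementing every member. We also count the empty family as a tree-composition of $\emptyset$ and of $U$. For every tree-composition $\mathcal T$ of $Z$, the vector $\sum_{A\in\mathcal T}\chi_A-\chi_Z$ is constant. Hence

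$$\sum_{A\in\mathcal T}m(A)=m(Z)\quad\text{whenever } m(U)=0. \tag{2}$$

We write $\widetilde p(\mathcal T):=\sum_{A\in\mathcal T}p(A)$.

**Theorem 2.3** (Frank and Király [12, Theorem 3.5])**.** *Let $\emptyset\ne Z\subset U$, and let $\mathcal F$ be a crossing family on $U$. If for all $v\in Z$ and $u\in U-Z$ some member of $\mathcal F$ contains $v$ but not $u$, then $\mathcal F$ includes a tree-composition of $Z$.* □

**Theorem 2.4** ([13,10], see also [12])**.** *Let $p$ be crossing supermodular on $U$. Then $\mathbb B(p)\ne\emptyset$ if and only if $\widetilde p(\mathcal T)\le0$ for every tree-composition $\mathcal T$ of $U$. In this case $\mathbb B(p)$ is the integer base-polyhedron of the supermodular function*

$$p^\uparrow(Z):=\inf\{m(Z):m\in\mathbb B(p)\}=\max\{\widetilde p(\mathcal T):\mathcal T\text{ a tree-composition of }Z\}.\quad\square$$

## 3. Correctors

Let $G=(V,E)$ be a graph and put $d:=d_G$. Let $\mathcal U$ be a family of disjoint non-empty subsets of $V$, called *classes*. The nodes in the classes are *terminals*, and the other nodes are *free*.

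A *demand* is an ordered pair $(A,B)$ of disjoint non-empty sets such that either $A\cup B$ is a class (an *inner* demand), or both $A$ and $B$ are classes (an *outer* demand). Define

$$\mathcal L(A,B):=\{X: A\subseteq X\subseteq V-B,\ X\text{ splits no class different from }A\cup B\}$$

and $\kappa(A,B):=\min\{d(X):X\in\mathcal L(A,B)\}$. The family $\mathcal L(A,B)$ is closed under intersection and union, and membership in it depends only on the terminals in $X$. Complementation shows that $\kappa(A,B)=\kappa(B,A)$.

Suppose that each class $U$ carries a crossing supermodular function $p_U$. The *value* of a demand is

$$q(A,B):=\begin{cases}p_{A\cup B}(A)&\text{if it is inner,}\\ 2\lfloor\kappa(A,B)/2\rfloor&\text{if it is outer.}\end{cases}$$

These data, together with a set $O\subseteq V$, form a *system* $\mathcal S$ if the following conditions hold.

- **(S1)** $q(A,B)\le\kappa(A,B)$ for every inner demand.
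- **(S2)** $d(X)\equiv|X\cap O|$ if $X$ is a class or a single free node, and $d(A)-p_U(A)\equiv|A\cap O|$ whenever $p_U(A)$ is finite.

Since $d$ is additive modulo 2, we have $d(X)\equiv|X\cap O|$ for every $X$ that splits no class. In particular, $|O|$ is even. For the same reason,

$$d(X)-q(A,B)\equiv|X\cap O|\quad\text{if }X\in\mathcal L(A,B)\text{ and }q(A,B)\text{ is finite.} \tag{3}$$

For $z\in\mathbb R^V$, let $g_z(X):=d(X)+z(X)$. This function is submodular. Call $z$ *good* if $z(V)=0$ and

$$g_z(Y)\ge q(A,B)\quad\text{for every demand }(A,B)\text{ and every }Y\in\mathcal L(A,B). \tag{4}$$

Call $z$ *small* if $|z(v)|\le\chi_O(v)$ for all $v$. An *$O$-polytope* is a polytope $Q$ containing $0$ for which $\frac12(Q+\chi_O)$ is an integer base-polyhedron. A *corrector* is an $O$-polytope whose elements are all good and small.

**Theorem 3.1.** *Every system has a corrector.*

**Remark.** The vertices of a corrector are the vectors $\chi_K-\chi_{O-K}$, where $K$ runs over the bases of a matroid on $O$. Nash-Williams' pairing theorem says that if all classes are singletons, then one can take a partition matroid whose parts have two elements. Example 6.3 shows that such matroids do not suffice in general.

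We first consider systems in which no two free nodes are adjacent. Call a set *reduced* if it minimizes $d$ among the sets that contain the same terminals.

**Lemma 3.2.** *Suppose that no two free nodes are adjacent. If $X$ is reduced and $z$ is small, then $X$ minimizes $g_z$ among the sets that contain the same terminals.*

**Proof.** Moving a free node $v$ into or out of $X$ increases $d$ by some $\alpha_v\ge0$. As $\alpha_v\equiv d(v)\equiv\chi_O(v)$, we have $\alpha_v\ge\chi_O(v)\ge|z(v)|$. When several free nodes are moved, the changes add up, because these nodes are non-adjacent. □

**Lemma 3.3.** *Suppose that there is exactly one class $U$ and no two free nodes are adjacent. Then the set $Q$ of all good small vectors is a corrector.*

**Proof.** Write $p:=p_U$ and fix $r\in U$. For $A\subseteq U$, let $A^*$ consist of $A$ and those free nodes that send more than half of their edges to $A$. If $r\in A$, include also the free nodes that send exactly half of their edges to $A$.

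The set $A^*$ is reduced. The map $A\mapsto A^*$ is monotone and satisfies $(U-A)^*=V-A^*$, so it takes cross-free families to cross-free families. By Lemma 3.2, $Q$ consists of the small vectors with $z(V)=0$ and $g_z(A^*)\ge p(A)$ for all $\emptyset\ne A\subset U$. By (S1), $0\in Q$.

Fix $z\in Q$. We determine the smallest face containing $z$ by the usual uncrossing argument (cf. [18]). Put

$$\mathcal F:=\{\emptyset\ne A\subset U:g_z(A^*)=p(A)\},\qquad \mathcal G_0:=\{V\}\cup\{\{v\}:|z(v)|=\chi_O(v)\}.$$

For crossing $A,C\in\mathcal F$, consider the affine function

$$\phi(w):=g_w(A^*)+g_w(C^*)-g_w((A\cap C)^*)-g_w((A\cup C)^*).$$

By submodularity and Lemma 3.2, $\phi$ is non-negative on the box of small vectors. On the other hand,

$$\phi(z)\le p(A)+p(C)-p(A\cap C)-p(A\cup C)\le0.$$

Hence $A\cap C$ and $A\cup C$ belong to $\mathcal F$, and $z$ minimizes $\phi$ on the box. Thus $\phi$ does not depend on any coordinate $v$ with $|z(v)|<\chi_O(v)$. Identifying sets with their characteristic vectors, we obtain

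$$\chi_{A^*}+\chi_{C^*}-\chi_{(A\cap C)^*}-\chi_{(A\cup C)^*}\in\operatorname{span}\mathcal G_0. \tag{5}$$

Let $\mathcal C$ be a maximal cross-free subfamily of $\mathcal F$, and put $\mathcal G:=\mathcal G_0\cup\{C^*:C\in\mathcal C\}$. We claim that $\mathcal G$ spans $\chi_{A^*}$ for every $A\in\mathcal F$. Otherwise, choose a counterexample $A$ that crosses the fewest members of $\mathcal C$. By maximality, it crosses some $C\in\mathcal C$. Every member of $\mathcal C$ that crosses $A\cap C$ or $A\cup C$ also crosses $A$, while $C$ crosses neither of these two sets. So neither is a counterexample, which contradicts (5).

The family $\mathcal G$ is cross-free and contains $V$. Its *atoms* are the maximal sets that no member splits. Complementing those members other than $V$ that contain $r$ gives a laminar family. Each atom is a member of this laminar family minus a disjoint union of members. Consequently, the atoms and the members of $\mathcal G$ are integer combinations of one another.

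The smallest face containing $z$ is therefore parallel to $\{w:w(K)=0\text{ for every atom }K\}$ and has the same dimension. If this face is an edge, then one atom is a pair $\{u,v\}$ and the others are singletons. So the edge is parallel to $\chi_u-\chi_v$. If $z$ is a vertex, then all atoms are singletons. By (3) and the definition of $\mathcal G_0$, the vector $\frac12(z+\chi_O)$ has an integer sum on every member of $\mathcal G$, and hence it is integer. Lemma 2.1(b) completes the proof. □

Let $\emptyset\ne W\subset V$ split at most one class. Denote that class by $U$, and put $U:=\emptyset$ if there is none. We define $\mathcal S/W$ by contracting $W$ to a node $t$.

- The classes disjoint from $W$ are kept, with their functions.
- There is one further class $U':=(U-W)+t$. For $\emptyset\ne A\subset U'$, the value $p_{U'}(A)$ is the value of $p_U$ on the set of nodes of $U$ mapped into $A$.
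- The new set $O$ consists of $O-W$, together with $t$ if $|W\cap O|$ is odd.

The function $p_{U'}$ is crossing supermodular, and (S1) and (S2) follow by taking preimages. Thus $\mathcal S/W$ is a system. For $z\in\mathbb R^V$, let $z/W$ agree with $z$ outside $W$ and have value $z(W)$ at $t$.

**Lemma 3.4.** *Let $\emptyset\ne X\subset V$ split at most one class. Let $Q_1$ and $Q_2$ be correctors of $\mathcal S/X$ and $\mathcal S/(V-X)$. Then*

$$Q:=\{z:z(V)=0,\ z/X\in Q_1,\ z/(V-X)\in Q_2\}$$

*is an $O$-polytope of small vectors, and every $z\in Q$ satisfies (4) for all sets $Y$ that do not cross $X$.*

**Proof.** Clearly $0\in Q$ and the elements of $Q$ are small. To obtain $\frac12(Q+\chi_O)$, take the direct sum of the base-polyhedra belonging to $Q_1$ and $Q_2$. Replace the coordinates of the two contracted nodes by their sum, fix this sum at $|X\cap O|\bmod 2$, and delete it. By Lemma 2.1(a), $Q$ is an $O$-polytope.

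Let $Y\in\mathcal L(A,B)$ not cross $X$. Then $Y$ does not split $W$ for some $W\in\{X,V-X\}$. If $A\cup B$ is the class $U$ split by $W$, then (4) is one of the inequalities for $U'$ in $\mathcal S/W$. Otherwise $Y$ does not split $U\cup W$. In this case, an inner demand $(A,B)$ is also a demand of $\mathcal S/W$, with the same value. For an outer demand, $A$ and $B$ are mapped into distinct classes of $\mathcal S/W$, and contraction does not decrease $\kappa$. In both cases (4) follows from the goodness of $z/W$. □

The first two reductions below follow the pattern of the known proofs of the pairing theorem [23,22,9].

**Proof of Theorem 3.1.** We use induction on $(|V|,|E|,|\mathcal U|)$ in lexicographic order. Call $X$ *tight* if $X\in\mathcal L(A,B)$ and $d(X)=q(A,B)$ for some demand $(A,B)$.

*Case 1. There is a tight set $X$ with $2\le|X|\le|V|-2$.*

Let $(A,B)$ be a demand for which $X$ is tight. Then $d(X)=\kappa(A,B)=\kappa(B,A)$, and $|X\cap O|$ is even by (3). Form $\mathcal S/X$ and $\mathcal S/(V-X)$.

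If $(A,B)$ is inner, raise the value of the image of $(B,A)$ to $d(X)$ in both systems. The image of $B$ is a singleton or the complement of a singleton in its class. It crosses no set, so crossing supermodularity is preserved. Condition (S1) is preserved because $\kappa(B,A)=d(X)$. Condition (S2) is preserved because $V-X\in\mathcal L(B,A)$ and $d(V-X)-d(X)=0\equiv|O-X|$.

Take correctors of the two systems by induction, and let $Q$ be as in Lemma 3.4. Fix $z\in Q$ and write $g:=g_z$. Since $z/X$ is small, $z(X)=0$, and so $g(X)=g(V-X)=d(X)$. For every $Y\subseteq V$ and $X'\in\{X,V-X\}$, submodularity gives

$$g(Y)\ge g(X'\cap Y)+g(X'\cup Y)-d(X). \tag{6}$$

Neither $X'\cap Y$ nor $X'\cup Y$ crosses $X$.

Put $\mathcal L:=\mathcal L(A,B)\cup\mathcal L(B,A)$. Then

$$g(Y)\ge d(X)\quad\text{for every }Y\in\mathcal L. \tag{7}$$

For sets not crossing $X$, this follows from Lemma 3.4 and the raised values. For the other sets, apply (6) with $X'=X$ if $Y\in\mathcal L(A,B)$, and with $X'=V-X$ otherwise.

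**Claim 3.5.** *The vector $z$ is good.*

**Proof.** Let $(A',B')$ be a demand and let $Y\in\mathcal L(A',B')$. Call $X'\in\{X,V-X\}$ *suitable* if one of $X'\cap Y$ and $X'\cup Y$ lies in $\mathcal L(A',B')$ and the other lies in $\mathcal L$. If there is a suitable $X'$, then (6), (7) and Lemma 3.4 give $g(Y)\ge q(A',B')$. Put $N:=A\cup B$ and $N':=A'\cup B'$.

Suppose first that $Y$ does not split $N$. If $Y\cap N=\emptyset$, then the class containing $A'$ is different from $N$, so $X$ does not split it. Let $X'$ be the side containing this class. Then $X'\cap Y\in\mathcal L(A',B')$ and $X'\cup Y\in\mathcal L$. If $N\subseteq Y$, let $X'$ be the side disjoint from the class containing $B'$. Then $X'\cup Y\in\mathcal L(A',B')$ and $X'\cap Y\in\mathcal L$.

Suppose next that $Y$ splits $N$ but $X$ does not split $N'$. Then $N\ne N'$, so $N$ is not a class and $(A,B)$ is outer. The roles of $X$ and $V-X$ are now symmetric, so assume $N'\subseteq X$. The class $B$ is disjoint from $N'$, and hence $Y$ does not split it. If $B\cap Y=\emptyset$, then $X$ is suitable. If $B\subseteq Y$, then $V-X$ is suitable.

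Finally, suppose that $Y$ splits $N$ and $X$ splits $N'$. If both demands are outer, then $Y\in\mathcal L$, and (7) gives $g(Y)\ge d(X)\ge\kappa(A',B')\ge q(A',B')$. Otherwise $N=N'$ is a class. If $A$ and $A'$ cross in $N$, then (6) and Lemma 3.4 give

$$g(Y)\ge p_N(A\cap A')+p_N(A\cup A')-p_N(A)\ge p_N(A').$$

If they do not cross, then $A'$ is comparable under inclusion with $A$ or with $B$. Accordingly, $X$ or $V-X$ is suitable. □

Thus $Q$ is a corrector in Case 1.

*Case 2. There is an edge $uv$ whose ends are separated by no tight set.*

Delete this edge and replace $O$ by $O':=O\mathbin{\triangle}\{u,v\}$. The inequality $d(X)\ge q(A,B)$ survives for every demand and every $X\in\mathcal L(A,B)$. So we obtain a system in which all demands have their old values. Let $Q'$ be a corrector of it, and let $Q''$ be the Minkowski sum of $Q'$ and the segment $[\chi_u-\chi_v,\chi_v-\chi_u]$.

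The elements of $Q''$ are good for $\mathcal S$. Indeed, the segment changes $z(X)$ by at most 1, and only when the deleted edge contributes 1 to $d(X)$. Moreover,

$$\tfrac12(Q''+\chi_O)=\tfrac12(Q'+\chi_{O'})+[\chi_u,\chi_v]+\tfrac12(\chi_O-\chi_{O'}-\chi_u-\chi_v),$$

where the last vector is integer. Hence $Q''$ is an $O$-polytope. Its small elements correspond to the box $0\le y\le\chi_O$, so they form a corrector by Lemma 2.1(a).

From now on, assume that Cases 1 and 2 do not apply. Then

$$\text{every edge has an end }v\text{ such that }\{v\}\text{ or }V-v\text{ is tight.} \tag{8}$$

Such an end is a terminal, so no two free nodes are adjacent. If there is no class, then $E=O=\emptyset$ and $\{0\}$ is a corrector. If there is one class, Lemma 3.3 applies.

Suppose that there are at least two classes. Let $\mathcal K$ be the family of sets that split no class and contain some but not all classes. Choose $X\in\mathcal K$ with $d(X)$ minimum, and put $\ell:=2\lfloor d(X)/2\rfloor$. Both $X$ and $V-X$ are reduced. Every outer demand has value at least $\ell$, with equality if $X$ separates its two classes.

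*Case 3. One of $X$ and $V-X$, say $X$, contains only one terminal $t$.*

Here $\{t\}$ is a class, and all demands involving it have value $\ell$. If $t$ has no free neighbour, then $d(t)\le d(X)$. If it has one, then $\{t\}$ or $V-t$ is tight by (8), so $d(t)=\ell\le d(X)$. Hence we may take $X=\{t\}$.

Remove $\{t\}$ from $\mathcal U$. The remaining demands keep their families and values. Let $Q$ be a corrector of the resulting system, and let $z\in Q$. It suffices to show that $g_z(Y)\ge\ell$ for all $Y\in\mathcal K$. If $Y$ contains some but not all of the remaining classes, this follows from a remaining outer demand. Otherwise $Y$ contains the same terminals of $\mathcal S$ as $\{t\}$ or $V-t$. Lemma 3.2, applied to $\mathcal S$, then gives $g_z(Y)\ge d(t)-\chi_O(t)=\ell$.

*Case 4. Both $X$ and $V-X$ contain at least two terminals.*

Take correctors of $\mathcal S/X$ and $\mathcal S/(V-X)$, and let $Q$ be as in Lemma 3.4. By convexity, it suffices to show that every vertex $z$ of $Q$ is good. Write $g:=g_z$. Since $z\equiv\chi_O$, both $g(X)$ and $g(V-X)$ are even. Their sum is $2d(X)\le2\ell+2$, so by symmetry we may assume $g(X)\le\ell$.

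Let $Y\in\mathcal L(A,B)$. Suppose first that one of the sets $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ contains no terminal. Then there is an $X'\in\{X,V-X\}$ whose set of terminals is comparable with that of $Y$. One of $X'\cap Y$ and $X'\cup Y$ has the same terminals as $Y$, so its $g$-value is at least $q(A,B)$ by Lemma 3.4. The other has the same terminals as $X'$, so its $g$-value is at least $g(X')$ by Lemma 3.2. Submodularity yields $g(Y)\ge q(A,B)$.

Suppose now that all four sets contain terminals. There are three possibilities.

- If $A\cup B\subseteq X$, then $X\cap Y\in\mathcal L(A,B)$ and $X\cup Y\in\mathcal K$.
- If $A\cup B\subseteq V-X$, then $X\cup Y\in\mathcal L(A,B)$ and $X\cap Y\in\mathcal K$.
- If $X$ splits $A\cup B$, then the demand is outer, its value is $\ell$, and both $X\cap Y$ and $X\cup Y$ lie in $\mathcal K$.

In each case Lemma 3.4 gives $g(X\cap Y)+g(X\cup Y)\ge q(A,B)+\ell$. As $g(X)\le\ell$, we conclude that $g(Y)\ge q(A,B)$. This proves Theorem 3.1. □

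## 4. Rounding fractional orientations

We derive Theorem 1.3 from a more general result. Let $M$ be a mixed graph and let $\mathcal U$ be a partition of $V$ into classes. Suppose that each class $U$ carries a crossing $G$-supermodular function $h_U$. A fractional orientation $x$ *covers* $h$ if $\varrho_x(X)\ge h_U(X\cap U)$ whenever $U$ is the only class split by $X$. It is *balanced* if $\Psi_x(U)=0$ for every class $U$.

**Theorem 4.1.** *Every balanced fractional orientation $x$ that covers $h$ is a convex combination of orientations $D$ with the following properties:*

(a) *$D$ covers $h$;*

(b) *the digraph obtained from $D$ by contracting each class is a well-balanced orientation of its underlying graph;*

(c) *$\lfloor\varrho_x(v)\rfloor\le\varrho_D(v)\le\lceil\varrho_x(v)\rceil$ for every $v\in V$.*

For $\mathcal U=\{V\}$ this is the integrality theorem for orientations covering a crossing $G$-supermodular function [10]. For the partition into singletons it gives Theorem 1.1.

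**Proof.** Delete from the underlying graph of $M$ all edges with both ends in one class. Let $d$, $\mathcal L$ and $\kappa$ refer to the resulting graph and to $\mathcal U$. The function $f_U:=2h_U-d_{M[U]}$ is crossing supermodular on $U$. For a balanced $x$ and $X\in\mathcal L(A,U-A)$, we have

$$2\varrho_x(X)-2h_U(A)=d(X)+\Psi_x(A)-f_U(A). \tag{9}$$

We first reduce to the half-integer case. Let $P$ be the set of balanced fractional orientations $x'$ that cover $h$ and obey the bounds in (c). By (9), being balanced and covering $h$ means that

$$\Psi_{x'}(U)=0\quad\text{and}\quad\Psi_{x'}(A)\ge f_U(A)-\kappa(A,U-A)\qquad(U\in\mathcal U,\ \emptyset\ne A\subset U).$$

Taking the intersection and the union of minimizers shows that $A\mapsto\kappa(A,U-A)$ is submodular on crossing pairs. The bounds in (c) are integer bounds on $\Psi_{x'}(v)$. By Theorem 2.4 and Lemma 2.1(a), the conditions defining $P$ say that $\Psi_{x'}$ lies in an integer base-polyhedron.

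Fix a reference orientation of $E$. Encode $x'$ by $\xi\in[-1,1]^E$, where $\xi(e)$ is the forward capacity of $e$ minus its backward capacity. Then $\Psi_{x'}=\Psi_H+\Psi_\xi$. By Theorem 2.2, the vertices of $P$ have integer $\xi$, that is, they are half-integer. It suffices to prove the theorem for these vertices.

Assume therefore that $x$ is half-integer. Let $E_0$ be the set of edges that $x$ divides equally, and let $O$ be the set of nodes of odd degree in $E_0$. Then $2\varrho_x(X)\equiv|X\cap O|$ for all $X$. Put $p_U:=f_U-\Psi_x$. By (9) and the equality $d(U)=2\varrho_x(U)$, these data form a system. Let $Q$ be a corrector of it.

Describe the fractional orientations $x'$ that agree with $x$ outside $E_0$ by their forward capacities $y\in[0,1]^{E_0}$. Then

$$z:=\Psi_{x'}-\Psi_x=2\Psi_y-\Psi_{\mathbf 1},$$

where $\mathbf 1$ is the all-one vector on $E_0$. As $\Psi_{\mathbf 1}\equiv\chi_O$, the set $\frac12(Q+\Psi_{\mathbf 1})$ is an integer base-polyhedron. By Theorem 2.2,

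$$\{y\in[0,1]^{E_0}:2\Psi_y-\Psi_{\mathbf 1}\in Q\} \tag{10}$$

is an integer polytope. It contains $\frac12\mathbf 1$, because $0\in Q$.

Hence $x$ is a convex combination of orientations $D$ for which $z=\Psi_D-\Psi_x$ is good and small. For such a $D$ we have $2\varrho_D(X)=2\varrho_x(X)+z(X)$. By (9), the inner demands give (a). If $X$ splits no class, then $2\varrho_D(X)=d(X)+z(X)$, so the outer demands give (b). Smallness gives (c). □

To apply this theorem we need a partition on which $x$ is balanced. For digraphs and large $k$, the next lemma is a theorem of Lovász [21]: a digraph with symmetric local edge-connectivities is Eulerian. We obtain the form we need from Theorem 2.3.

**Lemma 4.2.** *Assume (1). The relation "$u=v$ or $\lambda_x(u,v)\ge k$" is an equivalence, and $\Psi_x(U)=0$ for each of its classes $U$.*

**Proof.** List $0$, $k$ and the values of $\lambda_x$ below $k$ as $0=\gamma_0<\dots<\gamma_r=k$. For each $i$, the relation "$u=v$ or $\lambda_x(u,v)\ge\gamma_i$" is transitive by the max-flow min-cut theorem and symmetric by (1). Let $\mathcal U_i$ be its partition into classes. We show by induction that $\Psi_x$ vanishes on the members of $\mathcal U_i$. This is clear for $\mathcal U_0=\{V\}$.

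Let $i<r$, put $\gamma:=\gamma_i$, and let $U\in\mathcal U_i$ include at least two members of $\mathcal U_{i+1}$. Every set $X$ that splits $U$ has $\varrho_x(X)\ge\gamma$. Call such a set *critical* if equality holds.

A critical set $X$ splits no other class $U'\in\mathcal U_i$. To see this, take a set $W$ with $\varrho_x(W)<\gamma$ that contains a node of $U'$ and misses a node of $U$. It splits no member of $\mathcal U_i$. If $X$ split $U'$, then $X\cap W$ would split $U'$ and $X\cup W$ would split $U$. This would give

$$2\gamma>\varrho_x(X)+\varrho_x(W)\ge\varrho_x(X\cap W)+\varrho_x(X\cup W)\ge2\gamma.$$

By the induction hypothesis, every critical set therefore satisfies

$$\Psi_x(X\cap U)=\Psi_x(X)=\gamma-\varrho_x(V-X)\le0.$$

By submodularity, the sets $X\cap U$ with $X$ critical form a crossing family on $U$. Let $Z\in\mathcal U_{i+1}$ be a subset of $U$. For $v\in Z$ and $u\in U-Z$ we have $\lambda_x(u,v)=\gamma$, so some critical set contains $v$ but not $u$. By Theorem 2.3, the family includes a tree-composition of $Z$. Now (2) gives $\Psi_x(Z)\le0$. These values, taken over all such $Z$, sum to $\Psi_x(U)=0$, so each of them is zero. □

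**Proof of Theorem 1.3.** Let $\mathcal U$ be the partition of Lemma 4.2, and let every $h_U$ be identically $k$. Then $x$ is balanced and covers $h$. Let $D$ satisfy (a), (b) and (c) of Theorem 4.1. By Menger's theorem, it suffices to bound $\varrho_D(X)$ for the sets $X$ with $v\in X$ and $u\notin X$.

Every set $W$ that splits no class satisfies $d_M(W)=2\varrho_x(W)$. So if $X$ splits no class, (b) gives $\varrho_D(X)\ge\lfloor\lambda_x(u,v)\rfloor$.

If $X$ splits $j\ge1$ classes, we prove $\varrho_D(X)\ge k$ by induction on $j$. For $j=1$ this is (a). Otherwise, choose two classes split by $X$ and a set $W$ that separates them and has $\varrho_x(W)<k$. It splits no class, so $d_M(W)<2k$. After complementing $W$ if necessary, we have $\varrho_D(W)<k$. Each of $X\cap W$ and $X\cup W$ splits at least one and fewer than $j$ classes. Hence

$$\varrho_D(X)\ge\varrho_D(X\cap W)+\varrho_D(X\cup W)-\varrho_D(W)>k.\quad\square$$

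## 5. Computing the orientation

Suppose that both directions of each edge have a rational cost.

**Theorem 5.1.** *Let $x$ be rational and satisfy the assumptions of Theorem 1.3. Then an orientation with the properties stated there, and with cost at most that of $x$, can be found in polynomial time. The same holds for Theorem 4.1 if the functions $h_U$ are finite-valued and given by evaluation oracles.*

**Proof.** The partition of Lemma 4.2 is found by maximum flow computations, so it suffices to treat Theorem 4.1. We use submodular function minimization and the equivalence of separation and optimization [15].

Fix nodes $s,t$ of a class $U$. The sets that contain $s$, miss $t$ and split no other class form a lattice. Their intersections with $U$ are pairwise nested or crossing. Hence $\varrho_{x'}(X)-h_U(X\cap U)$ is submodular on this lattice for every fractional orientation $x'$. In a system, the same is true of $g_z(X)-p_U(X\cap U)$. We can therefore separate over $P$ and over the polytope of Lemma 3.3. In particular, we can replace $x$ by a cheapest vertex of $P$.

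Now follow the proof of Theorem 3.1. To test for Case 1, prescribe two nodes inside $X$ and two outside in all possible ways. Use the above minimization for inner demands and minimum cuts for outer demands. If Case 1 fails, only singletons and their complements can be tight, and the other cases are handled by minimum cuts.

Cases 1 and 4 replace a system on $n$ nodes by two systems on $n_1,n_2\ge3$ nodes, where $(n_1-2)+(n_2-2)=n-2$. So they occur fewer than $|V|$ times in total. Cases 2 and 3 delete an edge or a class. The recursion thus involves polynomially many systems.

Introduce a vector of variables for each of these systems and a scalar for each segment added in Case 2. This represents (10) as the projection of a polytope in polynomially many variables. Its constraints are explicit equations and bounds, together with the inequalities of Lemma 3.3 at the leaves of the recursion. We can therefore minimize the cost over (10). Breaking ties lexicographically in $y$ gives a vertex of (10), which is the required orientation. □

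## 6. Mixed graphs

Let $\lambda_M(u,v)$ be the maximum number of edge-disjoint paths from $u$ to $v$ in $M$, where undirected edges may be used in either direction. Two results are known on preserving half of this connectivity. Jackson [17] proved that $M$ has a $k$-edge-connected orientation if $\lambda_M\ge2k$ for all pairs. If $H$ is Eulerian, then the pairing theorem extends $H$ to a well-balanced orientation of the underlying graph (see [20]).

The next statement covers the range between these two situations. A hypothesis of this kind on the non-Eulerian nodes was used for connectivity augmentation by Bang-Jensen, Frank and Jackson [2].

**Corollary 6.1.** *Let $R\subseteq V$ contain every node $v$ with $\varrho_H(v)\ne\delta_H(v)$, and let $k$ be a positive integer. If $\lambda_M(u,v)\ge2k$ for all distinct $u,v\in R$, then $M$ has an orientation $D$ with*

$$\lambda_D(u,v)\ge\min\{k,\lfloor\lambda_M(u,v)/2\rfloor\}\quad\text{for all distinct }u,v\in V.$$

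**Proof.** Let $x$ divide every edge equally. Then $\lambda_x\ge\lambda_M/2$. A set $X$ with $\varrho_x(X)<k$ does not split $R$, so $\Psi_x(X)=\Psi_H(X)=0$ and $\varrho_x(V-X)=\varrho_x(X)$. This implies (1), and Theorem 1.3 applies. □

Without (1), even very high connectivity in both directions may be lost.

**Example 6.2.** Let $K\ge2$ and $I:=\{1,\dots,2K+1\}$. Take a node $r$, nodes $a_i$ for $i\in I$, and nodes $u_{ij}$ for distinct $i,j\in I$. For every $i$ and every $K$-element set $J\subseteq I-i$, take a node $t_{i,J}$. The arcs are $ra_i$, $a_iu_{ij}$ and $u_{ij}t_{i,J}$ for $j\in J$, together with $K$ parallel arcs from each $t_{i,J}$ to $r$. For each pair $\{i,j\}$, an undirected edge joins $u_{ij}$ and $u_{ji}$.

The paths $r\,a_j\,u_{ji}\,u_{ij}\,t_{i,J}$ for $j\in J$ are edge-disjoint. Hence $\lambda_M\ge K$ in both directions between $r$ and every $t_{i,J}$. For $x\equiv\frac12$ the corresponding values of $\lambda_x$ are at least $K/2$.

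An orientation $D$ defines a tournament on $I$. So there are $i$ and $J$ such that, for every $j\in J$, the edge is directed from $u_{ij}$ to $u_{ji}$. Only $ra_i$ enters the set $\{a_i,t_{i,J}\}\cup\{u_{ij}:j\in J\}$. Thus $\lambda_D(r,t_{i,J})=1$.

The pairing method would look for a perfect matching $N$ on the odd-degree nodes of $G$ such that $\varrho_H(X)+\frac12(d_G(X)-d_N(X))$ is at least the requirement of every set $X$. Such a matching may fail to exist even for $k=1$.

**Example 6.3.** Take nodes $s$, $a_1,\dots,a_4$, and $b_{ij}$ for $1\le i<j\le4$. The arcs are $a_ib_{ij}$ and $a_jb_{ij}$, together with an arc from every other node to $s$. The undirected edges are

$$a_1b_{13},\quad a_1b_{14},\quad a_2b_{12},\quad a_2b_{23},\quad a_3b_{34},\quad a_3s,\quad a_4b_{24},\quad a_4s.$$

Let $\emptyset\ne X\subset V$ have $\varrho_H(X)=0$. Then $s\notin X$, and $X$ consists of $w\ge1$ nodes $a_i$ and $\beta\le\binom w2$ nodes $b_{ij}$, with $d_G(X)=2w-\beta\ge2$. So $x\equiv\frac12$ has $\lambda_x\ge1$ for all pairs.

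The odd-degree nodes of $G$ are the six nodes $b_{ij}$. Each of the four sets with $w=\beta=3$ has $d_G(X)=3$, so it must contain an edge of $N$. Any two of these sets share only one odd-degree node. Thus $N$ would need four edges, but it has only three.

## 7. Tree-compositions of terminal sets

Let $R\subseteq V$ with $|R|\ge2$, and let $h$ be crossing $G$-supermodular on the ground set $R$. An orientation *covers* $h$ if $\varrho(X)\ge h(X\cap R)$ for every $X$ that splits $R$. For $R=V$, tree-compositions characterize the existence of such an orientation [10]. For general $R$ the problem is NP-hard [19], even if $M$ is undirected and only two edge-disjoint paths are required from a root to each terminal [3]. We show that a tree-composition condition is still sufficient, and we determine exactly what it characterizes.

For $\emptyset\ne A\subset R$, put

$$\kappa(A):=\min\{d_M(X):X\cap R=A\},\qquad p(A):=2h(A)-\kappa(A).$$

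As in the proof of Theorem 4.1, $p$ is crossing supermodular. Call an orientation *smooth outside $R$* if $|\Psi(v)|\le1$ for all $v\in V-R$. All tree-compositions below have ground set $R$.

**Theorem 7.1.** *The following statements are equivalent.*

(i) *$\widetilde p(\mathcal T)\le d_G(Z)+\Psi_H(Z)$ for every $Z\subseteq V$ and every tree-composition $\mathcal T$ of $Z\cap R$.*

(ii) *Some fractional orientation $x$ covers $h$ and has $\Psi_x(v)=0$ for all $v\in V-R$.*

(iii) *Some convex combination $x$ of orientations covering $h$ has $\Psi_x(v)=0$ for all $v\in V-R$.*

*If they hold, then $M$ has an orientation that covers $h$, is smooth outside $R$, and becomes well-balanced when $R$ is contracted. If $d_M(v)$ is even for all $v\in V-R$, then (i) is also necessary for the existence of such an orientation.*

**Proof.** Clearly (iii) implies (ii). Apply Theorem 4.1 to the partition formed by $R$ and singletons. This shows that (ii) implies (iii) and yields the required orientation. If the degrees outside $R$ are even, such an orientation itself satisfies (ii).

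Statement (ii) asks for a vector $\xi\in[-1,1]^E$ such that $m:=\Psi_H+\Psi_\xi$ vanishes outside $R$ and restricts to an element of $\mathbb B(p)$. If such a $\xi$ exists, then (2) gives

$$\widetilde p(\mathcal T)\le m(Z\cap R)=m(Z)\le d_G(Z)+\Psi_H(Z).$$

Conversely, assume (i). Taking $Z=V$ and using Theorem 2.4, we see that $\mathbb B(p)\neq\emptyset$. By the same theorem, $Z\mapsto p^\uparrow(Z\cap R)-\Psi_H(Z)$ is a supermodular function that vanishes on $\emptyset$ and $V$ and is at most $d_G$. Theorem 2.2 provides $\xi$ with $m(Z)\ge p^\uparrow(Z\cap R)$ for all $Z$. For $v\notin R$, the choices $Z=\{v\}$ and $Z=V-v$ give $m(v)=0$. Thus (ii) holds. □

For $R=V$ and $F=\emptyset$, this is Frank's theorem as stated in [12, Theorem 6.1]. For undirected graphs and non-negative $h$, partitions suffice, and the in-degree of a given set can be bounded at the same time.

**Theorem 7.2.** *Let $M=G$ be undirected and let $h\ge0$. Suppose that every partition $\{A_1,\dots,A_t\}$ of $R$ with $t\ge2$ satisfies*

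$$\sum_i\kappa(A_i)\ge2\max\Big\{\sum_ih(A_i),\ \sum_ih(R-A_i)\Big\}. \tag{11}$$

*Let $T\subseteq V$ split $R$. Then $G$ has an orientation $D$ that covers $h$, is smooth outside $R$, and satisfies*

$$2\varrho_D(T)\le d_G(T)+\max\{\widetilde p(\mathcal T):\mathcal T\text{ a tree-composition of }T\cap R\}.$$

*If all nodes outside $R$ have even degree, then the right-hand side is the minimum of $2\varrho_D(T)$ over the orientations that cover $h$ and are smooth outside $R$.*

**Proof.** Since $\kappa(A)=\kappa(R-A)$, condition (11) and Theorem 2.4 give $\mathbb B(p)\ne\emptyset$. Choose $m\in\mathbb B(p)$ with $m(T\cap R)=p^\uparrow(T\cap R)$, and extend it by zeros to $V$. If $Z$ splits $R$, then

$$m(Z)=-m(R-Z)\le\kappa(R-Z)-2h(R-Z)\le d_G(Z).$$

Otherwise $m(Z)=0$. By Theorem 2.2, there is a fractional orientation $x$ with $\Psi_x=m$. Here we may take $m$ to be a vertex of $\mathbb B(p)$, hence integer. This $x$ covers $h$ and satisfies $2\varrho_x(T)=d_G(T)+p^\uparrow(T\cap R)$. Some orientation in the convex combination given by Theorem 4.1 has $\varrho_D(T)\le\varrho_x(T)$.

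Suppose that the degrees outside $R$ are even, and let $D$ cover $h$ and be smooth outside $R$. Then $\Psi_D$ vanishes outside $R$ and restricts to an element of $\mathbb B(p)$. This gives the reverse inequality. □

For $R=V$, Theorem 7.2 gives the orientation theorem of [7] and the min–max formula of [12, Theorem 7.2].

Finally, let $r\in R$ and let $0\le l\le k$ be integers. Put $h(A):=k$ if $r\notin A$, and $h(A):=l$ otherwise. Then (11) becomes

$$\sum_i\kappa(A_i)\ge2k(t-1)+2l.$$

Under this condition, $G$ has an orientation with $k$ edge-disjoint paths from $r$ to each other terminal and $l$ edge-disjoint paths back. For $l=0$, it suffices that $\lambda_G(u,v)\ge2k(1-1/|R|)$ for all distinct $u,v\in R$, whereas Theorem 1.1 requires $2k$.
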